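# Smooth critics force mode collapse: The limits of packing in generative adversarial networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mode collapse in generative adversarial networks is usually blamed on a poor loss, a weak discriminator, or a discriminator that sees one sample at a time. We prove that it persists when these defects are removed. We give the generator unlimited capacity and let its samples follow the gradient of a critic. Of the critic we ask only that it be smooth and keep some margin against each Fourier mode. In every dimension $d\ge2$, for an open dense set of targets, there is an initialization within a factor $1\pm\varepsilon$ of the target from which every such procedure, if run indefinitely, squeezes all but $\varepsilon$ of the generated mass into finitely many clusters of vanishing diameter. The failure is stable under perturbation of the target and the initialization. The result covers smooth kernel discrepancies and, under instance noise, the total variation, Wasserstein and cross-entropy losses with any degree of packing. For cross-entropy, one target defeats all packing degrees at once, although the packed discriminator detects the failure with probability tending to one. The proof rests on an algebraic fact: in two or more variables, a polynomial can be determined, up to scale and shift, by the locations of its local minima.

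## 1 Introduction

A generative adversarial network (GAN) [12] fits a generated distribution $Q$ to a target distribution $P$. A discriminator, or critic, learns to tell the two apart, and the generator uses the critic's gradient to improve its samples. The method is justified by the fact that its ideal loss is minimized only at $Q=P$. Whether training reaches this minimum is a separate question, and it is the subject of this paper.

**GAN training as transport.** A standard idealization removes all limits on the generator and lets each sample move freely [1, 8]. If $f_t$ is the critic at time $t$, a sample at $x$ moves with velocity $-\nabla f_t(x)$. With an optimal critic this is the Wasserstein gradient flow of the loss. The model has infinitely many particles and infinite data, so its failures cannot be attributed to capacity or sampling error.

**Mode collapse and packing.** Trained generators often miss much of the diversity of their data. Lin, Khetan, Fanti and Oh [15] gave this phenomenon a precise definition and proposed *packing*, in which the discriminator classifies $m$ independent samples jointly. They showed that, among generators at the same total variation distance from $P$, the packed distance $d_{\rm TV}(P^m,Q^m)$ favors those with less collapse. Their theorems compare values of the loss, and they left the Jensen–Shannon and Wasserstein losses and the choice of packed architecture open. Behind these problems is a more basic one: does *any* choice of loss, architecture and packing degree keep training from collapsing?

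**Our contributions.** For smooth critics, the answer is no.

1. We describe training by two inequalities, a smoothness bound and a margin. The critic need not be optimal or come from a fixed loss. It may be chosen with full knowledge of the target and of the past.

2. We prove that these two inequalities *force* collapse (Theorem 6). For an open dense set of targets, a generator that starts as a slight reweighting of the target is driven to almost total mode collapse. The same target and initialization work for all procedures that obey the inequalities.

3. We apply this to packing. With instance noise and the optimal cross-entropy discriminator, no schedule of packing degrees restores convergence (Theorem 7). In a high-dimensional product model, failure has probability $1-e^{-cd}$ and is visible from one noisy sample (Theorem 8).

The earlier negative results known to us concern particular objectives, or discriminators that cannot see the collapse. Section 5 gives the comparison.

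**Outline.** Section 2 presents the framework. Section 3 states the main results and explains the mechanism, and Section 4 contains the proofs. Sections 5 and 6 discuss related work and limitations.

## 2 A framework for training with smooth critics

Samples lie in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $d\ge2$. Open and dense sets of distributions refer to the weak topology. For a function $f$ and a signed measure $\sigma$ of total mass zero, write

$$
\langle f,\sigma\rangle=\int f\,d\sigma,\qquad \|f\|_j=\max_{1\le i\le j}\sup_x\|D^if(x)\|,\qquad \|\sigma\|_*=\sup_{\|f\|_2\le1}\langle f,\sigma\rangle,
$$

where derivatives carry the operator norm. Throughout, $R=k+3$, where $k=k(d)$ is the integer of Lemma 12.

**Definition 1** ([15]). For $0\le\varepsilon<\delta\le1$, the pair $(P,Q)$ has *$(\varepsilon,\delta)$-mode collapse* if some set $S$ has $P(S)\ge\delta$ and $Q(S)\le\varepsilon$.

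We measure the quality of a critic against a benchmark. A *test family* is a nonempty set $\mathcal G$ of $C^\infty$ functions with $\|g\|_2\le1$. Put

$$d_{\mathcal G}(P,Q)=\sup_{g\in\mathcal G}|\langle g,Q-P\rangle|.$$

The family is *separating* if $d_{\mathcal G}(P,Q)>0$ whenever $P\ne Q$. It is *full* if, together with the constants, it spans a space containing all trigonometric polynomials. The basic full family is

$$
\{\lambda_\omega\cos(2\pi\omega\cdot x),\ \lambda_\omega\sin(2\pi\omega\cdot x):\ \omega\in\mathbb Z^d\setminus\{0\}\},\tag{1}
$$

where the weights $\lambda_\omega>0$ may be as small as we like.

**Definition 2.** Let $A\ge0$. A *$(\mathcal G,A)$-run* with target $P$ and initialization $Q_0$ consists of critics $f_t\in C^R$, measurable in $t$, and locally integrable rates $\gamma_t\ge0$. Samples follow

$$\dot\Phi_t=-\gamma_t\nabla f_t(\Phi_t),\qquad \Phi_0=\mathrm{id},\qquad Q_t=(\Phi_t)_\#Q_0.$$

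For almost every $t$ with $\gamma_t>0$ we require

$$
\|f_t\|_R\le1,\qquad \langle f_t,Q_t-P\rangle\ \ge\ d_{\mathcal G}(P,Q_t)-A\|Q_t-P\|_*^2.\tag{2}
$$

The *length* of the run up to time $t$ is $\tau(t)=\int_0^t\gamma_u\,du$.

Scaling $\mathcal G$ down weakens the margin in (2). A critic that achieves any fixed fraction of the benchmark therefore qualifies. The quadratic term allows for packing.

**Packed critics.** Let $D$ be a function of $m$ samples. A generator that descends $\int D\,dQ^m$ moves its samples along $-\nabla f^D$, where

$$f^D(x)=\sum_{j=1}^m\mathbb E\,D(X_1,\dots,X_{j-1},x,X_{j+1},\dots,X_m),\qquad X_i\sim Q\text{ independent}.$$

**Proposition 3.** *Let $B\ge1$. Suppose that at each time the generator descends a function $D_t$ of $m(t)\le\bar m$ samples, with $\|D_t\|_R\le B$ and*

$$\langle D_t,\,Q_t^{m(t)}-P^{m(t)}\rangle\ge d_{\mathcal G}(P,Q_t).$$

*Then training is a $(\mathcal G/(\bar mB),\,\bar m/2)$-run.*

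Nothing is assumed about how $D_t$ combines its inputs. In particular, permutation-invariant architectures are included. Here are three instances.

- *Neural networks.* A fixed architecture with smooth activations and bounded weights gives a class that is bounded in $C^R$. Suppose the critic attains a fixed fraction of the best single-sample advantage in such a class. Then $\mathcal G$ can be a multiple of the class.

- *Kernels.* The maximum mean discrepancy (MMD) flow of a smooth kernel uses the best critic in the unit ball of its Hilbert space, at a rate proportional to the MMD. A multiple of this ball is a test family. It is separating for characteristic kernels, and full for translation-invariant kernels with positive Fourier coefficients.

- *Instance noise* [19]. Let $\eta$ be a periodized Gaussian density of any fixed variance, and write $\bar P=\eta*P$ and $\bar Q=\eta*Q$. Adding this noise to the inputs makes every bounded discriminator smooth. Consider a $[0,1]$-valued discriminator attaining a fixed fraction of $d_{\rm TV}(\bar P^m,\bar Q^m)$, or a $1$-Lipschitz one attaining a fixed fraction of $W_1(\bar P^m,\bar Q^m)$. Since $\eta$ has no vanishing Fourier coefficient, both satisfy Proposition 3 with a family of the form (1).

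**Unbounded packing.** For cross-entropy the bound $\bar m$ can be removed. On noisy samples, the optimal packed discriminator assigns to "real" the probability $1/(1+e^S)$, where $S=\sum_{j\le m}\log(\bar Q/\bar P)(y_j)$. With this discriminator frozen, the generator descends $\mathbb E\,h(S)$, where

$$
h(S)=-\log(1+e^{-S}),\qquad h(S)=\log(1+e^S),\qquad\text{or}\qquad h(S)=S.\tag{3}
$$

These are the minimax, non-saturating and reverse Kullback–Leibler losses.

**Proposition 4.** *There is a full family $\mathcal G$, depending only on $\eta$ and $d$, such that training with any loss in (3) and any locally bounded measurable schedule $m(t)$ is a $(\mathcal G,0)$-run.*

## 3 Theoretical analysis of mode collapse

### 3.1 Training creates collapse

**Definition 5.** Fix $\mathcal G$, $A$ and $\varepsilon\in(0,\frac12)$. A target $P$ is *$\varepsilon$-fragile* if there are a distribution $Q^\circ$ with

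$$1-\varepsilon\le dQ^\circ/dP\le1+\varepsilon,$$

an open neighborhood $\mathcal V$ of $Q^\circ$, and positive constants $c,N,\tau_0$ such that **every** $(\mathcal G,A)$-run from **every** $Q_0\in\mathcal V$ satisfies the following.

(i) $d_{\mathcal G}(P,Q_t)\ge c$ for all $t$.

(ii) $Q_t$ gives mass at least $1-\varepsilon$ to a union of $N$ sets, each of diameter at most $e^{-c\tau(t)}$.

(iii) $(P,Q_t)$ has $(\varepsilon,1-\varepsilon)$-mode collapse whenever $\tau(t)\ge\tau_0$.

The pair $(P,Q^\circ)$ has almost no mode collapse, since $Q^\circ(S)\ge(1-\varepsilon)P(S)$ for all $S$. The collapse in (iii) is thus produced by training.

**Theorem 6.** *Let $d\ge2$, $A\ge0$ and $\varepsilon\in(0,\frac12)$.*

*(a) If $\mathcal G$ is full, the $\varepsilon$-fragile targets contain an open dense set.*

*(b) If $\mathcal G$ is separating, they contain a nonempty open set.*

*On these sets, $\mathcal V$, $c$ and $N$ can be chosen locally uniformly in $P$.*

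Every nonempty open set contains smooth positive densities, so neither the target nor the initialization has to be singular. By Baire's theorem, in case (a) a generic target is $\varepsilon$-fragile for every $\varepsilon$. If $\mathcal G$ is not separating, some $Q\ne P$ has $d_{\mathcal G}(P,Q)=0$, and a run may stay there forever. Hence no test family guarantees convergence.

### 3.2 Packing and high dimensions

Packing improves detection exponentially fast. The next result shows that it does not provide an escape.

**Theorem 7.** *Fix $d\ge2$, $\eta$ and $\varepsilon\in(0,\frac12)$. For an open dense set of targets $P$, there are $Q^\circ,\mathcal V,c,N,\tau_0$ as in Definition 5 such that (i)–(iii) hold for every $Q_0\in\mathcal V$, every loss in (3), and every locally bounded measurable schedule $m(t)$. Moreover,*

$$d_{\rm TV}(\bar P^m,\bar Q_t^m)\ge1-e^{-cm}\qquad\text{for all }m\ge1,\ t\ge0.$$

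*If the schedule is bounded, then $\tau(t)\ge c't$ for some $c'>0$, so the collapse is exponentially fast.*

In a fixed dimension, our construction loses diversity at scales finer than the noise. In high dimensions these losses add up. The next statement is stable under the choice of prior: the target and initialization may, for example, be independent random smooth densities.

**Theorem 8.** *Fix the noise variance and a law of full support on pairs of distributions on $\mathbb T^2$. For even $d$, draw $d/2$ independent pairs $(P_j,Q_{0,j})$ from this law, and put $P=\bigotimes_jP_j$ and $Q_0=\bigotimes_jQ_{0,j}$. Train with $h(S)=S$ and any fixed $m$. There is $c>0$ such that for all large $d$, with probability at least $1-e^{-cd}$,*

- *$d_{\rm TV}(\bar P,\bar Q_t)\ge1-e^{-cd}$ for all $t$, and*
- *$(P,Q_t)$ has $(e^{-cd},1-e^{-cd})$-mode collapse for all large $t$.*

### 3.3 The mechanism

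**Intuition.** Let $P$ have narrow modes at $x_1,\dots,x_N$, and obtain $Q_0$ by moving a little mass from the second mode to the first. The generated modes can shift only slightly before the critic pushes them back. On average over time, therefore, $\nabla f(x_i)\approx0$ for all $i$. To keep its margin, the critic must still have $f(x_1)>f(x_2)$.

We place the modes so that every smooth function with these properties has a strict local minimum at *every* $x_i$. The excess mass then cannot leave its mode, and all the modes contract.

**Definition 9.** Distinct points $x_1,\dots,x_N$ form a *trap* for $\mathcal G$ if the following hold for some $\kappa>0$. Write $[f]=f(x_1)-f(x_2)$.

(T1) The map $g\mapsto(\nabla g(x_i))_i$ sends $\operatorname{span}\mathcal G$ onto $(\mathbb R^d)^N$.

(T2) Some $g\in\operatorname{conv}(\pm\mathcal G)$ has $[g]\ge2\kappa$ and $\nabla g(x_i)=0$ for all $i$.

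(T3) If $\|f\|_{R-1}\le1$, $[f]\ge\kappa$ and $\nabla f(x_i)=0$ for all $i$, then $\nabla^2f(x_i)\succ0$ for all $i$.

**Proposition 10.** *Every separating family has a trap. A full family has traps that are arbitrarily fine nets of $\mathbb T^d$.*

**Proposition 11.** *Fix a trap, a probability vector $w$ with positive entries, and $A\ge0$. There is $\mu>0$ such that the following holds for all small $s>0$. Let $\rho=s^{2/3}$, let $B_i$ be the open ball of radius $\rho$ about $x_i$, and let $\alpha=(1,-1,0,\dots,0)$. If*

$$
P(B_i)>w_i-s^2,\qquad Q_0(B_i)>w_i+s\alpha_i-s^2\qquad(1\le i\le N),\tag{4}
$$

*then every $(\mathcal G,A)$-run satisfies, for all $t$ and $i$,*

$$\operatorname{diam}\Phi_t(B_i)\le4\rho\,e^{-\mu\tau(t)/2},\qquad d_{\mathcal G}(P,Q_t)\ge\kappa s.$$

At small scales every smooth critic is close to a polynomial. Traps will therefore come from the following statement.

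**Lemma 12.** *For every $d\ge2$ there is an integer $k\ge4$ with the following property. For each $\xi\in\mathbb R^d\setminus\{0\}$, there are a real polynomial $p$ of degree $k$ with $p(0)=0$ and nondegenerate local minima $u_1,\dots,u_J$ of $p$ such that:*

*(a) the top-degree part of $p$ is $\delta(\xi\cdot u)^k$ for some $\delta>0$;*

*(b) $p(u_1)>p(u_2)$;*

*(c) every polynomial of degree at most $k+1$ whose gradient vanishes at $u_1,\dots,u_J$ lies in $\operatorname{span}\{1,p\}$.*

The lemma is false for $d=1$, where there are at most $k/2$ minima and each imposes one condition. Part (a) and the extra degree in (c) let us link copies of the configuration across the torus. An error in the weights of just two modes then collapses all of them.

## 4 Proofs of the main results

### 4.1 Proof of Lemma 12

Let $n$ be large, with $\nu=n-1$ divisible by $5(d+1)$. We will take $k=n+1$. Let $V$ be the space of complex polynomials of degree at most $n+2$, so that

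$$\dim V=n^d/d!+O(n^{d-1}).$$

For finite $Y\subset\mathbb C^d$, let $\operatorname{rk}Y$ be the rank of $q\mapsto(\nabla q(y))_{y\in Y}$ on $V$.

Let $U$ be the set of complex polynomials of degree $n$ whose top-degree part has no nonzero critical point and whose own critical points are all nondegenerate. It is Zariski open, hence connected. By Bézout's theorem, the critical points form a covering of $U$ with $\nu^d$ sheets. The set $U$ contains

$$p_0=\sum_i(x_i^n/n-x_i),$$

whose critical set is $\Omega=\{x:x_1^\nu=\dots=x_d^\nu=1\}$. Let $r_j$ be the largest rank of a set of $j$ critical points of a member of $U$.

**Step 1: generically, all sets of $j$ critical points have rank $r_j$.** We follow Harris's uniform position method [13, 14], and first show that the monodromy group of the covering is the full symmetric group.

The triples $(p,x,y)$ with $\deg p\le n$, $x\ne y$ and $\nabla p(x)=\nabla p(y)=0$ form a vector bundle over $\{x\ne y\}$. This variety is irreducible, so its part over $U$ is connected. The group is therefore 2-transitive.

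Next consider the linear space $W$ of polynomials of degree at most $n$ with $\nabla p(0)=\partial_1\nabla p(0)=0$. For generic $p\in W$, the top-degree part has no nonzero critical point, the Hessian at $0$ has rank $d-1$, and $\partial_1^3p(0)\neq0$. Members of $W$ have arbitrary gradient at any given $x\ne0$. By Sard's theorem, the nonzero critical points of a generic $p\in W$ are thus nondegenerate.

For such a $p$ and small $t\ne0$, the polynomial $p+tx_1$ lies in $U$. It has two critical points near $0$, with $x_1\sim\pm\mathrm{const}\cdot\sqrt t$. As $t$ circles zero, these two are exchanged and all others are fixed. A 2-transitive group that contains a transposition is the symmetric group.

It follows that the ordered $j$-tuples of distinct critical points form a connected finite covering of $U$. The rank is below $r_j$ only on a proper analytic subset of this covering. Projecting to $U$, we obtain a proper analytic subset $\Sigma\subset U$ outside which, for all $j$, every set of $j$ critical points has rank $r_j$.

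If $r_{j+1}=r_j$, then no further critical point shrinks the kernel of such a set, and so $r_j=r_{\nu^d}$. Consequently

$$
r_{j'}\ge\min\{r_{\nu^d},\ r_j+j'-j\}\qquad(j\le j'\le\nu^d).\tag{5}
$$

**Step 2: $r_{\nu^d}=\dim V-2$.** The kernel always contains $1$ and $p$. It suffices to show that it has dimension two, for small $t\ne0$, at

$$p_t=p_0+t\big((x_1\cdots x_d)^2+(x_1\cdots x_d)^5\big).$$

Let $x(t)$ be the critical point that continues $x\in\Omega$. Put $\theta=(x_1\partial_1,\dots,x_d\partial_d)$ and $L_tq=(\theta q(x(t)))_{x\in\Omega}$. Then $L_0x^\beta=\beta x^\beta$. Monomials whose exponents differ modulo $\nu$ are distinct characters of $\Omega$, so $L_0$ splits over residue classes of exponents.

Consider the class of $\beta\in\{0,\dots,\nu-1\}^d$. If $|\beta|\ge4$, it contains at most one exponent from $V$ and contributes nothing to the kernel. If $|\beta|\le3$, it contains $\beta$ and the $d$ independent vectors $\beta+\nu e_i$. Hence $\ker L_0$ has the basis

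$$q_\beta=(\nu+|\beta|)x^\beta-\sum_i\beta_ix^{\beta+\nu e_i},\qquad|\beta|\le3.$$

Here $q_0$ is constant and $\sum_iq_{e_i}=-np_0$.

Suppose $\dim\ker L_t\ge3$ along a sequence of nonzero $t\to0$. Choose unit vectors in these kernels orthogonal to $1$ and $p_0$, and let $q=\sum c_\beta q_\beta$ be a limit point. Since $L_t=L_0+tL_0'+O(t^2)$, we have $L_0'q\in\operatorname{im}L_0$.

Write $\mathbf 1=(1,\dots,1)$. Direct differentiation gives, on $\Omega$,

$$
\theta_i\theta_jp_0=\nu x_j\delta_{ij},\qquad \theta_j\theta q_\beta=-\nu\beta_j(\beta+\nu e_j)x^\beta,\qquad \frac{d}{dt}\Big|_{0}\log x_j(t)=-\frac1\nu\sum_{a\in\{2,5\}}a\,x^{a\mathbf 1-e_j}.
$$

For $|\alpha|\le2$, define $v^\alpha\in\mathbb C^d$ by $v^\alpha_j=(\alpha_j+1)c_{\alpha+e_j}$. The chain rule gives

$$L_0'q=\sum_{a\in\{2,5\}}\ \sum_{|\alpha|\le2}a\,x^{a\mathbf 1+\alpha}\Big(\big(\textstyle\sum_jv^\alpha_j\big)\alpha+nv^\alpha\Big).$$

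The exponents $a\mathbf 1+\alpha$ are distinct, are reduced modulo $\nu$, and have degree at least four. Membership in $\operatorname{im}L_0$ therefore requires

$$\big(\textstyle\sum_jv^\alpha_j\big)\alpha+nv^\alpha=\lambda(a\mathbf 1+\alpha)$$

for some scalar $\lambda=\lambda(a,\alpha)$. Summing the coordinates to eliminate $\sum_jv_j^\alpha$, we get

$$v^\alpha\in\mathbb C\cdot\Big(\mathbf 1+\frac{n/a-d}{n+|\alpha|}\,\alpha\Big)\qquad\text{for both }a=2\text{ and }a=5.$$

If $\alpha$ is not a multiple of $\mathbf 1$, the two lines differ and $v^\alpha=0$. Every $\beta$ with $2\le|\beta|\le3$ equals $\alpha+e_j$ for some such $\alpha$, so $c_\beta=0$. Taking $\alpha=0$ shows that all $c_{e_j}$ are equal. Thus $q\in\operatorname{span}\{1,p_0\}$, a contradiction.

**Step 3: a subset whose rank exceeds its size.** If $Y$ is a subgroup of $\Omega$, group the exponents from $V$ by the character they define on $Y$. As in Step 2, $\operatorname{rk}Y$ is the sum over these classes of the dimension spanned by the exponents in the class.

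For $d\ge3$, let $b=\nu/(d+1)$ and $Y=\{y:y_i^b=1\text{ for all }i\}$. The class of $v\in\{0,\dots,b-1\}^d$ contains the independent exponents $v+be_1,\dots,v+be_d$, all of degree at most $\nu$. Therefore

$$
|Y|=\big(\nu/(d+1)\big)^d,\qquad\operatorname{rk}Y=d\,|Y|.\tag{6}
$$

For $d=2$, let $b=\nu/5$ and $Y=\{y\in\Omega:(y_1y_2)^b=1\}$. For $v\in\{0,\dots,b-1\}^2$, the class of $v+b(i,j)$ is determined by $v$ and by $i-j$ modulo $5$. The ten pairs with $i,j\ge0$ and $i+j\le3$ cover each residue exactly twice. So each class contains two exponents of degree at most $\nu$. For a given residue, their determinant is a nonconstant affine function of $v$, which vanishes for at most $b$ values of $v$. Therefore

$$
|Y|=\nu^2/5,\qquad\operatorname{rk}Y\ge2|Y|-\nu.\tag{7}
$$

**Step 4: a polynomial with many minima.** We use the real folding polynomials [6, 9]. Let $\zeta_j=e^{i\phi_j}$ with $\phi_1+\phi_2+\phi_3=0$, and let $z=\zeta_1+\zeta_2+\zeta_3$. The $\zeta_j$ are the roots of $w^3-zw^2+\bar zw-1$. By Newton's identities,

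$$\cos n\phi_1+\cos n\phi_2+\cos n(\phi_1+\phi_2)$$

is a real polynomial of degree at most $n$ in $(\operatorname{Re}z,\operatorname{Im}z)$.

As a function of $(\phi_1,\phi_2)$, it has $2n^2$ nondegenerate minima, at $n\phi_1\equiv n\phi_2\equiv\pm2\pi/3 \pmod{2\pi}$. At all but $O(n)$ of them the roots are distinct. Simple roots depend smoothly on $z$, so $\phi\mapsto z$ is a local diffeomorphism at those points. It is at most six-to-one. The polynomial thus has at least $n^2/3-O(n)$ nondegenerate local minima.

Add a Chebyshev polynomial of degree $n$ in each remaining variable. The result has $J$ nondegenerate local minima in $\mathbb R^d$, where

$$
J\ge\frac{n^d}{3\cdot2^{d-2}}-O(n^{d-1}).\tag{8}
$$

**Step 5: conclusion.** These minima persist under small perturbations. Adding a small linear function makes two of their values differ. Real polynomials in $U\setminus\Sigma$ are dense among real polynomials of degree at most $n$, so we may also assume that our polynomial lies in $U\setminus\Sigma$.

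For large $n$, (6)–(8) give

$$J\ge|Y|,\qquad J+\operatorname{rk}Y-|Y|\ge\dim V.$$

For $d=2$ this uses $\frac13+\frac15>\frac12$, and for $d\ge3$ it uses $3\cdot2^{d-2}\le d!$. By (5) and Steps 1 and 2, the $J$ minima have rank $\dim V-2$.

Finally, add $\delta(\xi\cdot u)^{n+1}$ with $\delta>0$ small, subtract the constant term, and call the result $p$. The minima move slightly, and their rank cannot drop. The kernel has dimension at most two and contains $1$ and $p$. After relabeling the minima, (a)–(c) hold with $k=n+1$. ∎

### 4.2 Proof of Proposition 10

Additive constants play no role, and we ignore them when speaking of $\operatorname{span}\mathcal G$. We first treat a full family.

**Construction.** Fix a large integer $\ell$. Apply Lemma 12 with $\xi=(\ell,1,0,\dots,0)$, and write $p=\sum p_\beta u^\beta$ and $\Delta=p(u_1)-p(u_2)>0$. Put

$$\Gamma=\{x:\xi\cdot x\in\mathbb Z\},\qquad g(x)=\delta\Big(\frac{\sin2\pi\xi\cdot x}{2\pi}\Big)^k.$$

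At every point of $\Gamma$, the Taylor polynomial of $g$ of order $k+1$ is the top-degree part of $p$. Choose $K$ with $g\in K\operatorname{conv}(\pm\mathcal G)$.

For a large integer $M$, let $Z$ be the set of points of $\Gamma$ with coordinates in $M^{-1}\mathbb Z$. Every point of the torus is within $1/\ell+(\ell+d)/M$ of $Z$. Any two points of $Z$ are joined by at most $dM$ steps in $Z$, each of length at most $(\ell+1)/M$.

Below, implied constants depend on $p$ and $\xi$ but **not on $M$**. We choose $M$ first, and then a scale $r\le1/M$ that is small in terms of $M$.

For $z\in Z$ and $1\le|\beta|<k$, choose a trigonometric polynomial $e_{z,\beta}$ whose derivatives of orders $1,\dots,k+1$ agree with those of $(x-z)^\beta$ at $z$ and vanish at the other points of $Z$. Set

$$g_r=g+\sum_{z\in Z}\ \sum_{1\le|\beta|<k}r^{k-|\beta|}p_\beta\,e_{z,\beta}.$$

For small $r$ we have $g_r\in2K\operatorname{conv}(\pm\mathcal G)$ and $\|g_r\|_{k+2}\le\|g\|_{k+2}+1$. By Taylor's theorem,

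$$r^{-k}\big(g_r(z+ru)-g_r(z)\big)=p(u)+O(r^2)$$

in $C^2$ on a fixed ball containing all the $u_i$ in its interior. Hence $g_r$ has critical points $z+ru_{z,i}$ with $u_{z,i}=u_i+O(r^2)$.

These points, for $z\in Z$ and $1\le i\le J$, will be the trap. They form an arbitrarily fine net when $\ell$ and then $M$ are large. Fix $z_0\in Z$, and let $x_1=z_0+ru_{z_0,1}$ and $x_2=z_0+ru_{z_0,2}$.

Property (T1) is trigonometric interpolation. Property (T2) holds for the function $g_r/(2K)$, with

$$\kappa=r^k\Delta/(8K).$$

**Verification of (T3).** Let $\|f\|_{k+2}\le1$ and $[f]\ge\kappa$, and suppose $\nabla f$ vanishes at all the points. Put

$$F_z(u)=r^{-k}\big(f(z+ru)-f(z)\big),$$

and let $T_z$ be its Taylor polynomial of order $k+1$ at $0$. Then $F_z=T_z+O(r^2)$ in $C^2$ on the fixed ball.

Among polynomials of degree at most $k+1$ that vanish at $0$, fix a norm and a complement of $\mathbb Rp$. Write $T_z=a_zp+S_z$ with $S_z$ in this complement. By Lemma 12(c), and since $\nabla p(u_i)=0$ and $\nabla F_z(u_{z,i})=0$,

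$$\|S_z\|\le C\max_i|\nabla T_z(u_i)|\le Cr^2(1+|a_z|+\|S_z\|).$$

The degree-$k$ part of $T_z$ is given by $D^kf(z)$ and is bounded, so $|a_z|\le C(1+\|S_z\|)$. It follows that $a_z=O(1)$ and $\|S_z\|=O(r^2)$. Thus

$$
F_z=a_zp+O(r^2)\quad\text{in }C^2.\tag{9}
$$

The terms of $T_z$ of degrees $k$ and $k+1$ also give

$$D^kf(z)=a_zD^kp+O(r^2),\qquad D^{k+1}f(z)=O(r).$$

If $z$ and $z'$ are one step apart, expanding $D^kf$ at $z$ yields

$$|a_z-a_{z'}|\le C(r^2+r/M+1/M^2)\le C/M^2.$$

Summing along a path, we obtain $|a_z-a_{z_0}|\le C/M$ for all $z\in Z$.

By (9), $[f]=r^k(a_{z_0}\Delta+O(r^2))$. Since $[f]\ge\kappa$, we get $a_{z_0}\ge1/(10K)$ for small $r$. Neither $C$ nor $K$ depends on $M$, so we may choose $M$ with $C/M\le1/(20K)$. Then $a_z\ge1/(20K)$ for every $z$, and

$$\nabla^2F_z(u_{z,i})=a_z\nabla^2p(u_i)+O(r^2)\succ0.$$

This proves (T3).

**Separating families.** Take $p$ from Lemma 12 for any $\xi$, and let $k'=\max\{k+1,2J\}$. We claim that at some point $z_0$, members of $\operatorname{span}\mathcal G$ realize arbitrary derivatives of orders $1,\dots,k'$.

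Suppose not. Choose a small ball on which the rank of this derivative map is maximal, hence constant. The annihilator of its image is a smooth vector bundle of positive rank there. So some nonzero operator $\mathcal L=\sum_{1\le|\beta|\le k'}a_\beta(x)\partial^\beta$ with smooth coefficients kills every $g\in\mathcal G$ on the ball. Choose a smooth $\psi$ supported in the ball with $\mathcal L^*\psi\ne0$. This function has integral zero and is orthogonal to $\mathcal G$. For small $t\neq0$, the family fails to separate the densities $1$ and $1+t\mathcal L^*\psi$, a contradiction.

For $1\le|\beta|\le k'$, choose $e_\beta\in\operatorname{span}\mathcal G$ whose derivatives of orders $1,\dots,k'$ at $z_0$ are those of $(x-z_0)^\beta$. Repeat the construction with $Z=\{z_0\}$, $e_{z_0,\beta}=e_\beta$ and $g=\sum_{|\beta|=k}p_\beta e_\beta$. The proofs of (T2) and (T3) apply, and no comparison between centers is needed.

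For (T1), let $q=\sum_{1\le|\beta|\le k'}q_\beta u^\beta$. Up to a constant, $\sum r^{-|\beta|}q_\beta e_\beta(z_0+ru)$ equals $q(u)+O(r)$ in $C^1$ on the fixed ball. By Hermite interpolation, such polynomials have arbitrary gradients at $u_1,\dots,u_J$. Surjectivity is an open condition, so (T1) holds for small $r$. ∎

### 4.3 Proof of Proposition 11

There is $\mu\in(0,1)$ such that

$$
\|f\|_R\le1,\quad[f]\ge\kappa,\quad\max_i|\nabla f(x_i)|\le\mu\quad\Longrightarrow\quad\nabla^2f(x_i)\succeq\mu I\ \text{ for all }i.\tag{10}
$$

Otherwise, by the Arzelà–Ascoli theorem, counterexamples with $\mu\to0$ would have a $C^{R-1}$ limit contradicting (T3).

Use $\tau$ as the time variable, so that $\gamma_t=1$. Let $w_*=\min_iw_i$ and $L=13/w_*$. We work on the maximal initial time interval on which

$$
|\Phi_t(y)-x_i|\le L\rho\qquad\text{for all }i\text{ and }y\in B_i.\tag{11}
$$

We will improve this bound strictly, so the interval is the whole run. Implied constants do not depend on $s$, on $t$, or on the run. Note that $\rho^2\ll s\ll\rho$.

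**Step 1: the first moments stay small.** For small $s$ the balls are disjoint. By (4), $P(B_i)=w_i+O(s^2)$ and $Q_0(B_i)=w_i+s\alpha_i+O(s^2)$, and each measure has mass at most $Ns^2$ outside the balls. In local coordinates, define

$$b_i(t)=\int_{B_i}(\Phi_t(y)-x_i)\,dQ_0(y)-\int_{B_i}(y-x_i)\,dP(y),\qquad|b|_w^2=\sum_i\frac{|b_i|^2}{w_i}.$$

By (11), $b_i=O(\rho)$. For $\|\varphi\|_2\le1$, Taylor's theorem gives

$$
\langle\varphi,Q_t-P\rangle=\Lambda_t(\varphi)+O(\rho^2),\qquad\Lambda_t(\varphi):=s[\varphi]+\sum_ib_i\cdot\nabla\varphi(x_i).\tag{12}
$$

In particular, $\|Q_t-P\|_*=O(\rho)$.

Let $M_t=\sup_{g\in\mathcal G}|\Lambda_t(g)|$. Properties (T2) and (T1) give, respectively,

$$
M_t\ge2\kappa s,\qquad M_t\ge c_1|b|_w-\sqrt d\,s,\tag{13}
$$

for some $c_1>0$. By (12), the margin in (2) implies $\Lambda_t(f_t)\ge M_t-O(\rho^2)$. We also have

$$
\dot b_i=-w_i\nabla f_t(x_i)+O(\rho).\tag{14}
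$$

Therefore

$$
\frac{d}{dt}\frac{|b|_w^2}{2}=-\sum_ib_i\cdot\nabla f_t(x_i)+O(\rho^2)\ \le\ s[f_t]-M_t+O(\rho^2).\tag{15}
$$

By (13), for small $s$ the right side is negative whenever $|b|_w\ge2\rho$. Initially $|b_i|\le3w_i\rho$. Hence $|b|_w\le3\rho$ throughout.

**Step 2: the averaged critic has a positive Hessian at every mode.** Let $T=\mu/4$, and let $\bar f$ be the average of $f_t$ over any time window of length $T$. Then $\|\bar f\|_R\le1$.

Integrating (14) over the window gives $\nabla\bar f(x_i)=O(\rho)$. Integrating (15), and using $M_t\ge2\kappa s$, gives

$$[\bar f]\ge2\kappa-O(\rho^2/s)\ge\kappa.$$

By (10), $\mu I\preceq\nabla^2\bar f(x_i)\preceq I$ for all $i$.

**Step 3: every mode contracts.** For $y\in B_i$, the Jacobian of the flow solves

$$\tfrac{d}{dt}D\Phi_t(y)=-\nabla^2f_t(\Phi_t(y))\,D\Phi_t(y).$$

The coefficient has norm at most one, and by (11) it is within $L\rho$ of $-\nabla^2f_t(x_i)$. The transition matrix over a window therefore differs from $I-T\nabla^2\bar f(x_i)$ by at most $(e^T-1-T)+TL\rho$. Once $L\rho\le\mu/4$, its norm is at most

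$$1-T\mu+T^2+TL\rho\le1-T\mu/2.$$

An incomplete window costs a factor of at most $e^T$. Thus $\|D\Phi_t(y)\|\le2e^{-\mu t/2}$. Since $B_i$ is convex, $\operatorname{diam}\Phi_t(B_i)\le4\rho e^{-\mu t/2}$.

By Step 1, $|b_i|\le3\rho$, and also $Q_0(B_i)\ge w_*/2$. So the center of mass of the $i$th generated mode is within $8\rho/w_*$ of $x_i$. Every point of $\Phi_t(B_i)$ is then within $12\rho/w_*<L\rho$ of $x_i$, which improves (11).

Finally, (12) and (13) give $d_{\mathcal G}(P,Q_t)\ge2\kappa s-O(\rho^2)\ge\kappa s$. ∎

### 4.4 Proof of Theorem 6

Take a trap from Proposition 10, any positive probability vector $w$, and a small $s$. Let $\mathcal U$ be the set of $P$ that satisfy the first condition in (4) and whose atoms all have mass less than $\varepsilon/N$. Let $\mathcal V$ be the set of $Q_0$ that satisfy the second condition. Both sets are nonempty. They are open, because the mass of an open ball is lower semicontinuous and the mass of the largest atom is upper semicontinuous.

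For $P\in\mathcal U$, put

$$Q^\circ=P+s\,P(\cdot\mid B_1)-s\,P(\cdot\mid B_2).$$

Then $Q^\circ\in\mathcal V$, and $|dQ^\circ/dP-1|\le2s/w_*\le\varepsilon$ for small $s$.

Consider a run from $\mathcal V$, and let $E_t=\bigcup_i\Phi_t(B_i)$. We have $Q_t(E_t)\ge1-Ns^2\ge1-\varepsilon$, so Proposition 11 gives (i) and (ii). By compactness, the largest $P$-mass of a ball tends to the mass of the largest atom as the radius tends to zero. Hence $P(E_t)\le\varepsilon$ once $\tau(t)$ exceeds some $\tau_0$ that does not depend on the run. The complement of $E_t$ witnesses (iii). This proves (b).

For (a), any distribution can be approximated by $\sum_iw_i\delta_{x_i}$ with positive weights on a sufficiently fine trap. Every member of $\mathcal U$ is within $W_1$-distance $\rho+\sqrt d\,Ns^2$ of this measure. The union of the sets $\mathcal U$ is therefore open and dense. ∎

### 4.5 Proofs of Propositions 3 and 4

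**Proposition 3.** Let $\sigma=Q-P$ and $F(\lambda)=\int D\,d(Q-\lambda\sigma)^m$ for $0\le\lambda\le1$. Then $F'(0)=-\langle f^D,\sigma\rangle$.

The second derivative is a sum of $m(m-1)$ terms. Each integrates $D$ against $\sigma$ in two variables and against a probability measure in the others. Since $R\ge4$, each is at most $B\|\sigma\|_*^2$ in absolute value. Taylor's theorem gives

$$\langle f^D,\sigma\rangle\ge\langle D,Q^m-P^m\rangle-\tfrac12\bar m^2B\|\sigma\|_*^2.$$

Also $\|f^D\|_R\le\bar mB$. Dividing by $\bar mB$ gives (2). ∎

**Proposition 4.** The densities $\bar P$ and $\bar Q$ lie between $\min\eta>0$ and $\max\eta$. So $\phi=\log(\bar Q/\bar P)$ is bounded in terms of $\eta$ alone. Define

$$H(u)=m\,\mathbb E\,h\Big(u+\sum_{j=2}^m\phi(Y_j)\Big),\qquad Y_j\sim\bar Q\text{ independent}.$$

The generator moves along $-\nabla\tilde f$, where $\tilde f=\eta*(H\circ\phi-H(0))$.

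Each loss in (3) has $h'>0$ and $|h''|\le h'$. These inequalities pass to $H$, so $e^{-|u|}\le H'(u)/H'(0)\le e^{|u|}$ for every $m$. It follows that

$$H\circ\phi-H(0)=H'(0)\,(\bar Q-\bar P)\,\chi,\qquad C^{-1}\le\chi\le C,$$

where $C$ depends only on $\eta$. Enlarging $C$ in terms of $\eta$ and $d$, we obtain

$$\|\tilde f\|_R\le\gamma:=CH'(0)\|\bar Q-\bar P\|_{L^2},\qquad\langle\tilde f,Q-P\rangle\ge C^{-1}H'(0)\|\bar Q-\bar P\|_{L^2}^2.$$

When $\gamma>0$, the critic $f=\tilde f/\gamma$ thus satisfies $\langle f,Q-P\rangle\ge C^{-2}\|\bar Q-\bar P\|_{L^2}$. Since $\eta$ has no vanishing Fourier coefficient, we can choose the weights in (1) so that

$$
d_{\mathcal G}(P,Q)\le C^{-2}\|\bar Q-\bar P\|_{L^2}\qquad\text{for all }P,Q.\tag{16}
$$

This gives (2) with $A=0$. ∎

### 4.6 Proofs of Theorems 7 and 8

The Hellinger affinity of two distributions lies between $1-d_{\rm TV}$ and $(1-d_{\rm TV}^2)^{1/2}$, and it is multiplicative over products. So if $j$ factors of two product distributions are each at total variation distance at least $c_0$, then

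$$
d_{\rm TV}\ge1-e^{-jc_0^2/2}.\tag{17}
$$

**Theorem 7.** Apply Theorem 6(a) to the family of Proposition 4. By (i) and (16), $\|\bar Q_t-\bar P\|_{L^2}$ is bounded below. The densities are bounded above, so $d_{\rm TV}(\bar P,\bar Q_t)\ge c_0>0$, and (17) applies.

If $m(t)$ is bounded, the argument of $h'$ stays in a bounded interval. Then $H'(0)$ is bounded below, and so is $\gamma_t$. ∎

**Theorem 8.** The velocity is $-m\nabla\eta*\log(\bar Q_t/\bar P)$. It is Lipschitz in the position, and in $Q_t$ for the $W_1$ distance, so the flow is unique. For product distributions the logarithm is a sum over blocks. Hence $Q_t=\bigotimes_jQ_{t,j}$, where each factor follows the two-dimensional flow.

Take open sets $\mathcal U$ and $\mathcal V$ from Section 4.4, for $d=2$, $\varepsilon=\frac14$ and the family of Proposition 4. Each pair $(P_j,Q_{0,j})$ lies in $\mathcal U\times\mathcal V$ with some probability $\pi_0>0$. By Hoeffding's inequality, with probability at least $1-e^{-\pi_0^2d/4}$, this happens for $j_0\ge\pi_0d/4$ blocks. Each of these has $d_{\rm TV}(\bar P_j,\bar Q_{t,j})\ge c_0$ for all $t$, so (17) gives the first claim.

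For large $t$, each such block has a set $S_j$ with $P_j(S_j)\ge\frac34$ and $Q_{t,j}(S_j)\le\frac14$. Let $S$ be the event that at least half of these blocks fall in their sets. Hoeffding's inequality gives $P(S)\ge1-e^{-j_0/8}$ and $Q_t(S)\le e^{-j_0/8}$. ∎

## 5 Related work

**Mode collapse and the discriminator.** Arora, Ge, Liang, Ma and Zhang [2] showed that a discriminator of bounded capacity can be nearly fooled by a generator of small support. Bai, Ma and Risteski [3] showed that a discriminator class matched to the generator class does certify diversity. Minibatch discrimination [18] and packing [15] strengthen the discriminator by showing it several samples. The theory in these works concerns what a small loss implies. Theorem 6 concerns where training goes: the critic keeps detecting an error, and its gradient destroys diversity that was present at the start.

**Bad equilibria.** The closest earlier results are those of Becker, Pandit, Rangan and Fletcher [4] and of Wang et al. [20]. The first paper finds stable bad equilibria for finitely many generated points and a kernel discriminator, when the data points are isolated from one another. The second shows that transport descent for the Gaussian mixture likelihood, with three symmetric observations, can reach a suboptimal limit from a Gaussian initialization. Each treats a specific objective. Our theorem treats all procedures that satisfy (2), and holds for a dense open set of targets.

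**Convergence of transport dynamics.** Arbel, Korba, Salim and Gretton [1] introduced MMD flows and proved convergence under a condition on the trajectory. For the singular Coulomb kernel, convergence is global for bounded densities [5, 8]. Chizat, Colombo, Colombo and Fernández-Real [8] prove local convergence for smoother Sobolev kernels, and note that it is unclear whether global convergence should be expected. Lin and Rigollet [16] prove global convergence for a large class of smooth kernels when the target is uniform. Theorem 6 shows that for $d\ge2$ no smooth characteristic kernel has this property for all targets. Their result shows in turn that "open dense" cannot be replaced by "all" in our theorem.

**Techniques.** The monodromy argument in Lemma 12 is Harris's [13, 14]. Folding polynomials were used to construct surfaces with many nodes by Chmutov [9] and, over the reals, by Breske, Labs and van Straten [6]. The reduction of smooth functions to polynomials at small scales is familiar from the flat limit of kernel interpolation [10]. The Hessian of the first variation is a known test for whether an atom will split [11, 17]. What we add is a configuration on which this test has the same outcome for every critic with a margin, and an averaging argument that needs no underlying loss.

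## 6 Discussion

A packed discriminator can detect collapse almost surely while its gradient deepens that collapse. A convergence guarantee for all targets and all smooth initializations must therefore leave the framework of Definition 2. Known routes include critics of unlimited resolution, as with the Coulomb kernel [8], and dynamics that change the weights of particles [7]. Changing the loss or the packing degree within the framework does not suffice.

Our results have limits. The generator is nonparametric, and we do not analyze the parameter dynamics of a particular network. The critic must keep its margin, which a critic that lags behind the generator may fail to do. The smoothness order $R(d)$ is large, and we give no useful lower bounds on the scales or on the constants $c$. In a fixed dimension the bad initializations form an open set, and we do not claim that they are typical.

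Two questions seem most natural. What is the least smoothness that forces collapse? And is the set of failing pairs $(P,Q_0)$ itself dense?

## References

[1] M. Arbel, A. Korba, A. Salim, A. Gretton. Maximum mean discrepancy gradient flow. NeurIPS, 2019.

[2] S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). ICML, 2017.

[3] Y. Bai, T. Ma, A. Risteski. Approximability of discriminators implies diversity in GANs. arXiv:1806.10586.

[4] E. Becker, P. Pandit, S. Rangan, A. K. Fletcher. Instability and local minima in GAN training with kernel discriminators. arXiv:2208.09938.

[5] S. Boufadène, F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. SIAM J. Math. Anal., 2025.

[6] S. Breske, O. Labs, D. van Straten. Real line arrangements and surfaces with many real nodes. In *Geometric Modeling and Algebraic Geometry*, Springer, 2008.

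[7] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

[8] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

[9] S. V. Chmutov. Examples of projective surfaces with many singularities. J. Algebraic Geom. 1, 1992.

[10] T. A. Driscoll, B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. Comput. Math. Appl. 43, 2002.

[11] K. Fellner, G. Raoul. Stable stationary states of non-local interaction equations. Math. Models Methods Appl. Sci. 20, 2010.

[12] I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.

[13] J. Harris. Galois groups of enumerative problems. Duke Math. J. 46, 1979.

[14] J. Harris. The genus of space curves. Math. Ann. 249, 1980.

[15] Z. Lin, A. Khetan, G. Fanti, S. Oh. PacGAN: The power of two samples in generative adversarial networks. arXiv:1712.04086.

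[16] Z. Lin, P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008.

[17] Q. Liu, L. Wu, D. Wang. Splitting steepest descent for growing neural architectures. NeurIPS, 2019.

[18] T. Salimans et al. Improved techniques for training GANs. NeurIPS, 2016.

[19] C. K. Sønderby, J. Caballero, L. Theis, W. Shi, F. Huszár. Amortised MAP inference for image super-resolution. ICLR, 2017.

[20] X. Wang, Z. Jiang, Z. Li, M. Liu, Y. Wang, J. Yang. Convergence and global optimality of Wasserstein–Fisher–Rao descent for Gaussian mixtures. arXiv:2611.14428.
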